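# $p$-Mean Regret Beyond Bandits: A General Characterization and the Minimax Rates of Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The $p$-mean regret judges a learner by the $p$-mean of the expected rewards of its $T$ rounds, and so measures how fairly it treats early and late users. Tight bounds have been confined to particular bandit models. We characterize the minimax $p$-mean regret of **every** stochastic decision problem with bounded rewards, for each $p\le1$, up to logarithmic factors and an additive $\tilde O(1/T)$. It is the minimax average regret plus a cold-start cost, and one anytime algorithm attains it for all $p$ simultaneously.

We then determine the rate for episodic reinforcement learning with $S$ states, $A$ actions and $H$ steps, for all values of these parameters. Up to logarithmic factors and a cap at $1$, the minimax Nash regret is $\sqrt{SAH/T}+SAH^2/T$. For $p<0$ and $S\ge A$, the rate is $\sqrt{SAH/T}+SA^{\kappa}/T$. The exponent $\kappa$ is explicit and has exactly $H$ phase transitions, at $p=-1,-\frac13,-\frac17,\dots,-\frac1{2^H-1}$. The main technical tool is an exploration procedure for the regime with fewer episodes than state-action pairs.

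## 1 Introduction

A learning algorithm that serves one person per round places the cost of exploration on those who arrive first. Average regret does not detect this, since later gains offset early losses. Barman et al. (2023) and Krishna et al. (2025) therefore evaluate multi-armed bandit algorithms by a social welfare function of the per-round expected rewards.

Many applications of this idea are not multi-armed bandits. Consider a clinic in which each patient goes through $H$ stages of treatment, and each choice affects the patient's condition at the next stage. A patient is then an episode of a Markov decision process (MDP). The clinic learns about a late stage only from patients who were treated well at the earlier ones. As a result, early patients may receive an exponentially small share of the attainable benefit.

Let $u_t$ be the expected reward in round $t$, and let $\mu^*$ be the optimal expected reward. The $p$-mean regret is

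$$R^p_T=\mu^*-\Big(\frac1T\sum_{t=1}^Tu_t^{\,p}\Big)^{1/p}.$$

The case $p=1$ is average regret. The case $p=0$, read as a geometric mean, is Nash regret. Smaller $p$ gives more weight to the worst-off rounds (Moulin 2004). Throughout, $q=\max\{0,-p\}$.

Krishna et al. (2025) ask for extensions to richer models, for tight meta-algorithms built from average-regret minimizers, and for anytime guarantees. We answer these questions together, for arbitrary stochastic decision problems. We then compute the optimal regret for MDPs (Table 1).

**Table 1: Summary of results for MDPs.** Each rate is capped at $1$ and is tight up to logarithmic factors for fixed $p$. The rows with $-1<p<0$ assume $S\ge A$. Theorem 7 covers all $S$ and $A$.

| $p$-range | Minimax regret |
|---|---|
| $0<p\le1$ (Theorem 9) | $\sqrt{SAH/T}$ |
| $p=0$ (Theorem 9) | $\sqrt{SAH/T}+SAH^2/T$ |
| $-\frac1{2^H-1}\le p<0$ (Corollary 8) | $\sqrt{SAH/T}$ |
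| $-\frac1{2^j-1}\le p<-\frac1{2^{j+1}-1}$, $1\le j<H$ (Corollary 8) | $\sqrt{SAH/T}+SA^{q(H-j)+(1+q)(1-2^{-j})}/T$ |
| $p<-1$ (Corollary 8) | $\sqrt{SAH/T}+SA^{qH}/T$ |

## 2 Our Contributions

Our results rest on one quantity: the fraction of the optimum that could be promised to the $N$-th agent if the welfare of her predecessors were ignored. We call it the *guarantee curve*.

- **A general characterization (Theorem 2).** The minimax average regret and the guarantee curve determine the minimax $p$-mean regret of any decision problem. The upper bound is a black-box reduction that knows neither $p$ nor $T$ and needs no lower bound on the mean rewards.

- **The guarantee curve of MDPs (Lemmas 4 and 5).** For $x\in(0,1]$, define
$$x_1=x,\qquad x_{h+1}=x_h\max\{x_h,1/S\},\qquad \rho(x)=\prod_{h=1}^H\max\{x_h,1/A\}.\tag{1}$$
We show that $\rho(x)$ governs the fraction of the optimum attainable after $xSA/\mu^*$ episodes. For $S\ge A$ its factors are $x,x^2,x^4,\dots$, truncated below at $1/A$. Existing regret bounds for MDPs are trivial in this regime.

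- **Minimax rates for MDPs (Theorems 7 and 9).** We prove matching bounds for each $p\le1$ and all $S,A,H,T$. The transition at $p=-1$ known from bandits is the first in a sequence of $H$ transitions.

## 3 Related Work

**Fairness across rounds in bandits.** Barman et al. (2023) obtained Nash regret $\tilde O(\sqrt{k/T})$ for $k$ arms. Krishna et al. (2025) treated general $p$, assuming a lower bound on all means. Sarkar, Pandey and Ray Chowdhury (2025) removed that assumption. Sarkar, Dutta and Ray Chowdhury (2026) identified the rate $\sigma\sqrt{k^{\max\{1,q\}}/T}$ for $\sigma$-sub-Gaussian arms.

For linear bandits, Sawarni, Pal and Barman (2023) studied Nash regret. Sarkar, Pandey and Ray Chowdhury (2026) gave a meta-algorithm with near-optimal Nash regret and upper bounds for $p<0$. Two ideas in our reduction come from this line of work: randomizing between exploration and a safe decision, and ending exploration once observed rewards are large.

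**Reinforcement learning.** The minimax average regret of episodic MDPs is known up to logarithmic factors (Domingues et al. 2021; Zhang et al. 2024). Mandal and Gan (2022) study fairness among agents who share each episode, which is a different objective. We know of no earlier bounds on $p$-mean regret across episodes.

**Other related work.** Our general model is that of Foster et al. (2021). Our exploration procedure uses batched, decreasing value updates as in Delayed Q-learning (Strehl et al. 2006). It also uses the principle that a solution to randomly sampled constraints violates few others (Clarkson 1995; de Farias and Van Roy 2004). Our union bound over update schedules is in the spirit of the "profiles" of Zhang et al. (2024). Combination locks are standard hard instances (see Kakade 2003).

## 4 Preliminaries

**Decision problems.** A problem consists of a set of decisions and a class of models. In round $t$ the learner chooses a decision $\pi_t$. It receives a reward in $[0,1]$ and possibly a further observation, whose joint law depends only on $\pi_t$ and the unknown model. Write $\mu(\pi)$ for the mean reward, $\mu^*=\sup_\pi\mu(\pi)$ and $u_t=\mathbb E\,\mu(\pi_t)$.

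The minimax regret $\mathfrak R^p_T$ is the infimum over algorithms of the supremum over models of $R^p_T$. By the power mean inequality, $\mathfrak R^p_T\ge\mathfrak R^1_T$.

For $y\in[0,1]$ let $\phi_p(y)=\int_y^1z^{p-1}dz$, which is convex and decreasing. Put $\Phi=\frac1T\sum_t\phi_p(u_t/\mu^*)$. Then $R^p_T=\mu^*(1-\phi_p^{-1}(\Phi))$. The function $1-\phi_p^{-1}$ is concave and increasing, with value $0$ and slope $1$ at the origin. Hence, with $c_p=1-\phi_p^{-1}(1)>0$,

$$c_p\,\mu^*\min\{1,\Phi\}\le R^p_T\le\mu^*\min\{1,\Phi\}.\tag{2}$$

Define the **guarantee curve** and the **cold-start cost** by

$$\gamma(N,v)=\sup_{\text{algorithms}}\ \inf_{\text{models}:\ \mu^*\ge v}\frac{u_N}{\mu^*},\qquad
\mathfrak C^p_T=\sup_{0<v\le1}\ \max_{N\le T}\ v\min\Big\{1,\frac NT\,\phi_p(\gamma(N,v))\Big\}.$$

An empty infimum equals $1$. The curve is nondecreasing in $N$. An algorithm may take as its $N$-th decision a uniformly random one of the first $N$ decisions of another algorithm. Every algorithm therefore satisfies

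$$\inf_{\text{models}:\ \mu^*\ge v}\ \frac1N\sum_{t\le N}\frac{u_t}{\mu^*}\le\gamma(N,v).\tag{3}$$

**Episodic MDPs.** There are $S\ge2$ states, $A\ge2$ actions and $H\ge1$ steps. The initial state has a fixed unknown distribution. Playing $a$ at the step-state pair $(h,s)$ yields a reward $r\ge0$ and a next state $s'$, drawn independently from unknown laws that depend on $(h,s,a)$. The total reward of any episode is at most $1$. A round is an episode, and a decision is any rule for acting during one episode.

For MDPs, $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide factors $C\log^C(SAHT)$, where $C$ depends only on $p$. We use the following result, with its rewards divided by $H$.

**Fact 1** (Zhang et al. 2024, Theorem 2 of the full version). *For every $N\ge1$ there is an algorithm, MVP, whose average regret on every such MDP satisfies $R^1_N\le\sqrt{\Lambda_0SAH\mu^*/N}$, where $\Lambda_0=O(\log^{10}(SAHN))$.*

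## 5 The Verify-Or-Explore Algorithm

Fix any decision problem. The algorithm has two subroutines.

- $\mathsf{Avg}_n$ has worst-case average regret at most $\varepsilon_n=\mathfrak R^1_n+1/n$ over $n$ rounds.
- $\mathsf{Exp}_n$ draws $l\ge1$ with probability $\frac1{l(l+1)}$. It then runs an algorithm that ensures $u_n\ge\frac12\gamma(n,2^{-l})\mu^*$ whenever $\mu^*\ge2^{-l}$.

The second subroutine may have large regret. We call it only when the first fails to earn a noticeable reward, which indicates that little is at stake in absolute terms.

> **Algorithm 1: Verify-Or-Explore**
>
> Let the *default* be the decision of $\mathsf{Exp}_1$, which needs no data.
>
> For $n=1,2,4,\dots$, run an epoch of $6n$ rounds. A fair coin selects one half of the epoch, in which the default is played. The other half is a *training block*:
>
> 1. Run $\mathsf{Avg}_n$ for $n$ rounds. Let $\hat\pi$ be a uniformly random one of its decisions.
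> 2. Play $\hat\pi$ for $n$ rounds. *Accept* if the average reward exceeds $4\varepsilon_n$.
> 3. On acceptance, play $\hat\pi$ for $n$ more rounds. Otherwise run $\mathsf{Exp}_n$ for $n$ rounds.
>
> When the epoch ends, the last decision $\pi^+$ of its training block becomes the default.

### Regret Analysis

The supporting Lemmas 1, 3, 5 and 6 are proved in the appendix. Let $b_n$ be the expected reward of the last decision of $\mathsf{Exp}_n$ on the true model.

**Lemma 1** (One training block). *The block has expected cumulative regret at most $12n\varepsilon_n$, and $\mathbb E\,\mu(\pi^+)\ge\max\{\mu^*-10\varepsilon_n,\ b_n/4\}$.*

**Theorem 2.** *For every decision problem, every $p\le1$ and every $T\ge1$,*

$$\mathfrak R^p_T\ge\frac{c_p}2\big(\mathfrak R^1_T+\mathfrak C^p_T\big).$$

*With $L=\log_2(2T)$ and a universal constant $C$, Verify-Or-Explore satisfies, on every model and for all $p\le1$ and $T$ simultaneously,*

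$$R^p_T\le C\,32^qL^{2q+2}\Big(\mathfrak R^1_T+\mathfrak C^p_T+\frac1T\Big).$$

*Proof.* **Lower bound.** Fix an algorithm, $v$, and $N\le T$. By Jensen's inequality, $\Phi\ge\frac NT\phi_p\big(\frac1N\sum_{t\le N}u_t/\mu^*\big)$. Together with (2) and (3), this gives $\mathfrak R^p_T\ge c_p\mathfrak C^p_T$. Also $\mathfrak R^p_T\ge\mathfrak R^1_T$.

**Upper bound.** At most $L$ epochs begin by round $T$, and each has $n\le T$. Minimax cumulative regret is nondecreasing, so $n\varepsilon_n\le T\mathfrak R^1_T+1$. The output of epoch $n$ is played as the default for $6n$ rounds. Lemma 1 therefore gives

$$TR^1_T\le3+\sum_n(12+60)\,n\varepsilon_n\le75L\,(T\mathfrak R^1_T+1).\tag{4}$$

We may assume $\mu^*\ge1/T$. Choose $v=2^{-l}$ with $v<\mu^*\le2v$. Then $l\le L$, so $b_n\ge\mu^*\gamma(n,v)/(4L^2)$.

Put $K=32L^2$ and $n'=\max\{1,n/2\}$. Each round plays the default with probability $1/2$, independently of the default. Hence each of the at most $12n'$ rounds of epoch $n$ satisfies

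$$u_t/\mu^*\ge b_{n'}/(8\mu^*)\ge\gamma(n',v)/K.$$

For $y,g\in[0,1]$ with $y\ge g/K$, we claim that

$$\phi_p(y)\le2K^q(\log K)(1-y)+K^q\phi_p(g).$$

Note that $\phi_p(1/2)\le\phi_p(1/K)\le K^q\log K$. If $y\ge1/2$, convexity gives $\phi_p(y)\le2\phi_p(1/2)(1-y)$. If $y<1/2$, use $1\le2(1-y)$ and the identity $\phi_p(g/K)=K^{-p}\phi_p(g)+\phi_p(1/K)$.

Summing the claim over rounds and using (2), we obtain

$$R^p_T\le2K^q(\log K)R^1_T+\sum_n2v\min\Big\{1,\frac{12K^qn'}T\phi_p(\gamma(n',v))\Big\}.$$

The last sum is at most $24K^qL\,\mathfrak C^p_T$. Now apply (4). ∎

**Remark 1.** The upper bound holds with the guarantees of any given subroutines in place of the optimal ones, provided $n\varepsilon_n\ge1$ is nondecreasing. For MDPs we can use MVP and, for each $(N,v)$, whichever procedure below has the best proven guarantee. Thus one polynomial-time anytime algorithm attains all the rates in Theorems 7 and 9.

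## 6 The Freeze Algorithm

We now bound the guarantee curve of MDPs. To *freeze* step $h$ with a map $\sigma$ from states to actions is to make every action at $(h,s)$ behave as $\sigma(s)$. The result is again an MDP, which the learner can simulate. Steps that are not frozen are *free*.

The uniform policy loses at most a factor $A$ per free step. In particular, $\gamma(N,v)\ge A^{-H}$. Our aim is to freeze one step while losing only a factor of about $1/x$, using about $xSA/\mu^*$ episodes. This budget does not allow us to try most actions, and we may never see a reward.

Given a budget $n$, set

$$\eta=\frac1{10H},\qquad\iota=\log(4SAHn^2),\qquad\lambda=\frac{32\iota}{\eta^2}.$$

Each pair $(h,s)$ keeps a value $W_h(s)$, initially $1$, and an action $\sigma_h(s)$, initially arbitrary. We put $W_{H+1}=0$. A *test* of action $a$ at $(h,s)$ plays $a$ in the next $\lceil\lambda/W_h(s)\rceil$ visits to that pair. Its *score* is the average of $r+W_{h+1}(s')$ over these visits, using the current $W$ at each visit.

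> **Algorithm 2: Freeze$(n,x)$**
>
> If $x<1/A$, freeze a free step with a uniformly random map and stop.
>
> Otherwise let $m=\lfloor xA\rfloor$ and play $n$ episodes. During them, every pair $(h,s)$ repeats the following *cycle*, in which $y=W_h(s)$.
>
> 1. **Audit.** Draw $m$ *candidates* and $m$ *spares*, independently and uniformly from the actions. Test each once, candidates first. Each visit in an audit *cuts* the episode: its later steps are played, but they are ignored and do not count as visits.
> 2. **Lower.** If every candidate scored below $(1+2\eta)y$, set $W_h(s)\leftarrow y/(1+\eta)$. Let $\sigma_h(s)$ be a uniformly random spare among those that scored at least $(1+4\eta)y$, if there is one. The cycle ends.
> 3. **Use.** Otherwise take the candidates in turn, and test each repeatedly until it scores at most $y$. These visits do not cut the episode.
>
> Let $\pi^k$ be the policy of episode $k$, which plays at each pair the action currently under test. Choose a free step $h$ and an episode $k$ uniformly. Freeze step $h$ with $\sigma_h$ or with $\pi^k_h$, each with probability $1/2$.

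The values $W$ need not be optimistic. If the learner earns little, then $W_1$ falls far below the optimal value. An optimal policy must then cross a pair where its action is noticeably better than $W$ suggests. The audit certifies that few actions at that pair have this property, so the spares identify the optimal one with probability about $m/A$.

**Lemma 3** (Freezing one step). *Let $\Lambda=C_0H^4\iota^3$, for a large universal constant $C_0$. Consider an MDP with a free step and optimal value $V$. Suppose $x\in(0,1]$ and $nV\ge\Lambda xSA$. Then the optimal value $V'$ after Freeze$(n,x)$ satisfies*

$$\mathbb E\Big[V'\,\mathbf 1\big\{V'\ge V\max\{x,1/S\}/\Lambda\big\}\Big]\ge xV/\Lambda.$$

Freezing reduces the optimal value, which makes the next step harder to freeze. This is the source of the recursion (1).

**Lemma 4** (Achievable guarantees). *If $0\le j\le H$, $x\in(0,1]$ and $nv\ge xSA$, then*

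$$\gamma(jn+1,v)\ge\Lambda^{-2^{j+1}}A^{j-H}\,x_1\cdots x_j.$$

*Proof.* Let $z_1=x/\Lambda$ and $z_{i+1}=z_i\max\{z_i,1/S\}/\Lambda$. By induction, $z_i/\Lambda\ge x_i\Lambda^{-2^i}$.

Run Freeze$(n,z_i)$ for $i=1,\dots,j$, each time on the MDP produced by the previous call. Let $V_i$ be the optimal value after $i-1$ calls, and let $E_i=\{nV_i\ge\Lambda z_iSA\}$. The event $E_1$ holds when $\mu^*\ge v$. Applying Lemma 3 conditionally on the earlier calls gives

$$\mathbb E[V_{i+1}\mathbf 1_{E_{i+1}}]\ge(z_i/\Lambda)\,\mathbb E[V_i\mathbf 1_{E_i}].$$

Finally, playing uniformly at the remaining free steps earns at least $A^{j-H}V_{j+1}$. ∎

A single family of combination locks gives the converse bounds.

**Lemma 5** (Limits on guarantees). *Let $S'=S-1$.*

*(a) For all $N$, $\gamma(N,1)\le A^{-H}\big(1+(N-1)/S'\big)^H$.*

*(b) Let $1\le J\le H$, $\ell=6+\log_2(SHA^H)$ and $K=(2\ell^3)^{2^J}$. Let $x\in[1/A,1]$ and $N-1\le xS'A$. Suppose either that $J=H$, or that $x_J\le1/A$ and $\min\{S,A\}\ge HK$. Then $\gamma(N,1)\le4K^J\rho(x)$.*

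*(c) If $N-1\le S'AH/448$, then $\gamma(N,1)\le e^{-H/56}$.*

The last lemma collects consequences of known results. From now on $\Lambda_0$ is evaluated at $N=T$. Call $(N,v)$ *early* if $N\le T$ and $Nv\le4\Lambda_0SAH$.

**Lemma 6** (Only early agents matter). *For MDPs, $\mathfrak R^p_T=\Omega(\min\{1,\sqrt{SAH/T}\})$ and*

$$\mathfrak R^p_T=\tilde O\Big(\sqrt{\frac{SAH}T}+\frac1T\sup_{(N,v)\text{ early}}Nv\,\phi_p(\gamma(N,v))\Big).$$

## 7 Regret Analysis for MDPs when $p<0$

**Theorem 7.** *Fix $p=-q<0$. For all $S,A\ge2$ and $H,T\ge1$,*

$$\mathfrak R^p_T=\tilde\Theta\Big(\min\Big\{1,\ \sqrt{\frac{SAH}T}+\frac{B_q}T\Big\}\Big),\qquad\text{where}\quad B_q=SA\max_{1/A\le x\le1}\frac{x}{\rho(x)^q}.$$

*Proof.* Taking $x=1/A$ shows that $B_q\ge SA^{qH}$.

If $\gamma(N,1)\le g\le1/2$, then $\phi_p(\gamma(N,1))\ge g^{-q}(1-2^{-q})/q$. Using round $\min\{N,T\}$ in the definition of $\mathfrak C^p_T$, Theorem 2 gives

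$$\mathfrak R^p_T=\Omega_q\big(\min\{1,Ng^{-q}/T\}\big).\tag{5}$$

If $A^{qH}\ge T$, then Lemma 5(a) with $N=1$ and (5) give $\mathfrak R^p_T=\Theta_q(1)$, as claimed. We may therefore assume $H\le q^{-1}\log_2T$. Let $J=\min\{H,\lceil1/q\rceil\}$. Then $H$, $\Lambda^{2^{J+1}}$ (for budgets $n\le T$) and $K^J$ are all $\tilde O(1)$.

**Only $J$ steps matter.** Since $x_h$ is nonincreasing in $h$,

$$\rho_J(x):=A^{J-H}\prod_{h\le J}\max\{x_h,1/A\}=\max_{0\le j\le J}A^{j-H}x_1\cdots x_j\le\rho(x).$$

We claim that $x\rho_J(x)^{-q}$ has a maximizer $x^\circ\in[1/A,1]$ such that $J=H$ or $x^\circ_J\le1/A$.

Suppose $J<H$, so that $qJ\ge1$. Each ratio $x_h/x$ is continuous and nondecreasing in $x$. On the interval where $x_J\ge1/A$, the function is a constant times $x^{1-qJ}\prod_{h\le J}(x_h/x)^{-q}$, which is nonincreasing. The left endpoint of this interval has $x_J=1/A$. This proves the claim.

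In either case $\rho_J(x^\circ)=\rho(x^\circ)$. Hence

$$B_q=SA\,x^\circ\rho(x^\circ)^{-q}=SA\max_{1/A\le x\le1}x\rho_J(x)^{-q}.\tag{6}$$

**Upper bound.** We have $\phi_p(y)\le y^{-q}/q$. By Lemma 6, it suffices to show that $Nv\,\gamma(N,v)^{-q}=\tilde O(B_q)$ for early $(N,v)$. Let $n=\lfloor(N-1)/J\rfloor$, so that $N\le J(n+1)$.

If $nv\le S$, then $Nv\le2JS$, and $Nv\,\gamma(N,v)^{-q}\le2JSA^{qH}\le2JB_q$.

Otherwise let $x=\min\{1,nv/(SA)\}$, which lies in $[1/A,1]$. Then $Nv\le\max\{2J,4\Lambda_0H\}\,xSA$. Lemma 4 gives $\gamma(N,v)\ge\Lambda^{-2^{J+1}}\rho_J(x)$, and (6) completes the bound.

**Lower bound.** Lemma 6 supplies the first term of the rate. For the second, we find $N\le SA$ and $g\ge\gamma(N,1)$ with $Ng^{-q}=\tilde\Omega(B_q)$.

- Suppose $J=H$ or $\min\{S,A\}\ge HK$. By Lemma 5(b) and (6), we can take $N=\lfloor x^\circ S'A\rfloor+1$ and $g=4K^J\rho(x^\circ)$.

- Otherwise $1/A\ge x^\circ_J\ge x^\circ S^{1-J}$. So $Ax^\circ\le\min\{A,S^{J-1}\}\le(HK)^J$, and $B_q\le Ax^\circ\cdot SA^{qH}=\tilde O(SA^{qH})$. By Lemma 5(a), we can take $N=\lfloor S'/H\rfloor+1$ and $g=eA^{-H}$.

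If $g\le1/2$, then (5) finishes the proof. If $g>1/2$, then $B_q=\tilde O(SA)$, and the lower bound of Lemma 6 already suffices. ∎

**Corollary 8** (Phase transitions). *Suppose $S\ge A$ or $q\ge1$. Let $j=\lfloor\log_2(1+1/q)\rfloor$. Then $B_q=SA^\kappa$, where*

$$\kappa=\begin{cases}q(H-j)+(1+q)(1-2^{-j})&\text{if }j<H,\\ 1&\text{if }j\ge H.\end{cases}$$

*Proof.* If $q\ge1$, the bound $\rho(x)\ge xA^{1-H}$ shows that $x=1/A$ is a maximizer. So $\kappa=qH$, which agrees with the formula.

Now let $S\ge A$. The recursion (1) squares $x_h$ until it falls below $1/A$. Writing $x=A^{-\alpha}$, we obtain

$$\kappa=\max_{0\le\alpha\le1}\Big[1-\alpha+q\sum_{h=1}^H\min\{1,2^{h-1}\alpha\}\Big].$$

The bracket is concave, with slope $q(2^{\min\{i,H\}}-1)-1$ on $(2^{-i},2^{1-i})$ for $i\ge1$. Its maximum is at $\alpha=2^{-j}$ if $j<H$, and at $\alpha=0$ otherwise. ∎

**Remark 2.** The hidden factors are not uniform as $p\uparrow0$. For example, in the third row of Table 1, $H$ is bounded in terms of $p$, so that row is consistent with the Nash rate.

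## 8 Regret Analysis for MDPs when $0\le p\le1$

**Theorem 9.** *Fix $p\in[0,1]$. For all $S,A\ge2$ and $H,T\ge1$,*

$$\mathfrak R^p_T=\begin{cases}\tilde\Theta\big(\min\{1,\sqrt{SAH/T}\}\big)&\text{if }0<p\le1,\\[2pt] \tilde\Theta\big(\min\{1,\sqrt{SAH/T}+SAH^2/T\}\big)&\text{if }p=0.\end{cases}$$

*Proof.* For $p>0$ we have $\phi_p\le1/p$, so the supremum in Lemma 6 is $\tilde O(SAH)$. Regret is at most $1$, and $SAH/T\le\sqrt{SAH/T}$ when $T\ge SAH$. Lemma 6 thus gives both bounds.

For $p=0$ we have $\phi_0(\gamma)\le H\log A$, so the supremum is $\tilde O(SAH^2)$. Conversely, let $N=\lfloor S'AH/448\rfloor+1$. Lemma 5(c) gives

$$\mathfrak C^0_T\ge\min\Big\{1,\ \frac{\min\{N,T\}}T\cdot\frac H{56}\Big\}=\Omega\big(\min\{1,SAH^2/T\}\big).$$

Theorem 2 and Lemma 6 complete the proof. ∎

Unlike in multi-armed bandits, Nash welfare has a polynomial price here. Reaching a small constant Nash regret takes $\tilde\Theta(SAH^2)$ episodes, against $\tilde\Theta(SAH)$ for average regret.

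## 9 Conclusion

In any stochastic decision problem, the cost of fairness across rounds is determined, up to logarithmic factors, by what can be promised to each agent separately. One algorithm meets these promises together while keeping near-optimal average regret. In reinforcement learning the promises follow a repeated-squaring law, which produces $H$ phase transitions in $p$. Removing the logarithmic factors, obtaining MDP rates that are uniform as $p\uparrow0$, and computing the guarantee curve under function approximation remain open.

## Appendix A: Proofs of the Supporting Lemmas

### A.1 Proof of Lemma 1

Write $\varepsilon=\varepsilon_n$ and $\Delta=\mu^*-\mu(\hat\pi)$, so that $\mathbb E\Delta\le\varepsilon$. Let $E$ be the event of rejection.

If $\mu(\hat\pi)>8\varepsilon$, Chebyshev's inequality gives $\mathbb P(E\mid\hat\pi)\le4/(n\mu(\hat\pi))$, since a reward's variance is at most its mean. As $\varepsilon\ge1/n$, we always have $\mu(\hat\pi)\,\mathbb P(E\mid\hat\pi)\le8\varepsilon$. Hence $\mu^*\mathbb P(E)\le9\varepsilon$.

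Steps 1 and 2 each cost at most $n\varepsilon$ in expectation. Each decision in step 3, including $\pi^+$, has expected regret at most $\mathbb E\Delta+\mu^*\mathbb P(E)\le10\varepsilon$.

If $\mathbb P(E)\ge1/4$, then $\mathbb E\mu(\pi^+)\ge b_n/4$. Otherwise Markov's inequality gives $3/4<\mu^*/(4\varepsilon)$. In that case $\mathbb E\mu(\pi^+)\ge\frac34\mu^*-\varepsilon\ge\mu^*/4\ge b_n/4$. ∎

### A.2 Proof of Lemma 3

We ignore unreachable pairs. Fix an optimal deterministic Markov policy $\pi^*$, and let

$$w_h(s)=\mathbb E^{\pi^*}\big[(\text{total reward})\cdot\mathbf 1\{s_h=s\}\big],\qquad\text{so that}\quad\sum_sw_h(s)=V.$$

Call $(h,s)$ *heavy* if $w_h(s)\ge V/(4SH)$. The other pairs have total weight at most $V/4$.

Put $V''=V'\,\mathbf 1\{V'\ge V/(16SH)\}$. If step $h$ is frozen with a map $\sigma$, then

$$V''\ge\sum_{s:\,(h,s)\text{ heavy}}w_h(s)\,\mathbf 1\{\sigma(s)=\pi^*_h(s)\}.\tag{7}$$

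Indeed, following $\pi^*$ at the other steps earns at least this sum, which is either $0$ or at least $V/(4SH)$.

It suffices to prove

$$\mathbb EV''\ge\frac{xV}{32H(\iota+2)}.\tag{8}$$

To see this, note that for large $C_0$ we have $\Lambda\ge16H$ and the right side is at least $2xV/\Lambda$. Discarding the outcomes with $V'<xV/\Lambda$ costs at most $xV/\Lambda$.

If $x<1/A$, then (7) gives $\mathbb EV''\ge3V/(4A)$, which implies (8). From now on assume $x\ge1/A$, so that $xA/2\le m\le xA$.

**Step 1: The good event.** Let $Q_h(s,a)$ be the mean of $X=r+W_{h+1}(s')$ under the current $W$. It is nonincreasing over time. For a test run at value $y$, let $\bar X$ be its score and $\bar Q$ the average of $Q_h(s,a)$ over its visits. Call the test *accurate* if

$$|\bar X-\bar Q|\le\tfrac\eta4(\bar Q+y).$$

Since $X\in[0,2]$, for $t=\eta/8$ we have $\mathbb E[e^{\pm t(X-Q)}\mid\text{past}]\le e^{2t^2Q}$. The resulting exponential supermartingales show that a completed test satisfies $|\sum(X-Q)|\le2t\sum Q+\iota/t$, except with probability $2e^{-\iota}$. A test has at least $\lambda/y$ visits, so this inequality implies accuracy.

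For an accurate test and any $\theta\in[1,2]$,

$$\bar Q\ge(\theta+\eta)y\ \Rightarrow\ \bar X>\theta y,\qquad\qquad\bar Q\le(\theta-\eta)y\ \Rightarrow\ \bar X<\theta y.\tag{9}$$

For an audit, let $\mathcal A^+$ be the set of actions with $Q_h(s,a)>(1+3\eta)y$ at the moment the candidates' tests finish. Until that moment, the identities and scores of the candidates affect no update elsewhere. This is because their visits cut the episode and all their tests have the same length. So, given the history before the audit, $\mathcal A^+$ is independent of the candidates. Define two events.

- $G_1$: every completed test of a candidate is accurate.
- $G_2$: every audit with $|\mathcal A^+|>\iota A/m$ has a candidate in $\mathcal A^+$.

A given audit violates $G_2$ with probability at most $e^{-\iota}$. Each pair has at most $n$ tests and $n$ audits. Hence $G=G_1\cap G_2$ fails with probability at most $3SHn\,e^{-\iota}\le1/n$.

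By (9), on $G$ a candidate in $\mathcal A^+$ scores above $(1+2\eta)y$. Therefore, on $G$,

$$\text{every audit followed by a lowering has no candidate in }\mathcal A^+\text{, and has }|\mathcal A^+|\le\iota A/m.\tag{10}$$

**Step 2: There are few cycles.** Lowering a value $y$ requires a completed test, so $y\ge1/n$. The number $D$ of possible triples $(h,s,y)$ is therefore $O(SH^2\iota)$. For each triple, draw in advance $n$ independent batches of $m$ candidates, to be used by its successive cycles.

A *schedule* is a list of at most $D$ pairs, specifying the order of the lowerings. There are at most $(SH+1)^D$ schedules, and each determines a decreasing sequence of vectors $W$. Given a schedule, define the *lifetime* of a batch at $(h,s,y)$ as the number of these vectors under which some action in the batch has $Q_h(s,a)>(1+\eta)y$. A batch is a *record* if its lifetime strictly exceeds those of all earlier batches at its triple.

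For a fixed schedule, lifetimes are i.i.d. at each triple and independent across triples. Breaking ties at random can only add records. After ties are broken, the record indicators at a triple are independent, with means $1,\frac12,\dots,\frac1n$. So the total number $Z$ of records satisfies

$$\mathbb E\,2^Z\le\Big(\prod_{i\le n}\big(1+\tfrac1i\big)\Big)^D=(n+1)^D.$$

Let $Z^*$ be the maximum of $Z$ over all schedules. Summing over schedules and applying Jensen's inequality gives

$$\mathbb EZ^*\le D\log_2\big((SH+1)(n+1)\big)=O(D\iota).$$

On $G$, every cycle that reaches the Use stage has a record batch for the realized schedule. Indeed, by (9) and monotonicity, one of its candidates had $Q>(1+\eta)y$ when the cycle began. Every candidate of every earlier batch at this triple had by then scored at most $y$ in some test, and so had $Q<(1+\eta)y$.

Each triple has at most one cycle that does not reach the Use stage. Thus, on $G$, there are at most $D+Z^*$ cycles.

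**Step 3: Either rewards are large or $W$ is small.** The vector $W$ changes only after an audit visit, which is the last visit of its episode. Suppose an episode is cut at step $\tau$, with $\tau=H+1$ if it is not cut. Then

$$W_1(s_1)=\sum_{h<\tau}r_h+\sum_{h<\tau}\big(W_h(s_h)-r_h-W_{h+1}(s_{h+1})\big)+W_\tau(s_\tau).$$

Charge each term of the second sum, and the last term, to the test containing that visit. Every test is charged at most $\lceil\lambda/y\rceil y\le\lambda+1$ in total. A completed Use test with score above $y$ has negative total charge. Each cycle has at most $3m$ other tests. So, on $G$, the sum of all charges is at most $3m(\lambda+1)(D+Z^*)$.

Let $\bar W$ be the mean of the final $W_1$ under the initial distribution, and let $\bar\mu=\frac1n\sum_k\mathbb E\mu(\pi^k)$. Sum the identity over episodes and take expectations, bounding the left side by $n$ outside $G$. Initial states are fresh and $W$ only decreases, so

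$$\mathbb E\bar W\le\bar\mu+O(H^4\iota^3mS/n).\tag{11}$$

**Step 4: The optimal policy crosses violated pairs.** Let $\beta=(1+5\eta)(1+\eta)$, so that $\beta^H\le e^{0.6}<2$. Call $(h,s)$ *violated* if, at the end of the run,

$$W_h(s)<1\quad\text{and}\quad Q_h(s,\pi^*_h(s))>\beta W_h(s).$$

Let $U_h(s)$ be the expected reward that $\pi^*$ collects from $(h,s)$ before reaching a violated pair. Backward induction gives $U_h(s)\le\beta^{H+1-h}W_h(s)$. At a violated pair, $U_h(s)=0$. If $W_h(s)=1$, use $U_h(s)\le1$. Otherwise $U_h(s)\le\beta^{H-h}Q_h(s,\pi^*_h(s))\le\beta^{H+1-h}W_h(s)$.

Let $\Sigma$ be the total weight of the heavy violated pairs. It follows that $V\le2\bar W+V/4+\Sigma$. Take expectations, using $V\le1$ outside $G$. By (11) and $nV\ge\Lambda mS$, for large $C_0$ we obtain

$$V/2\le2\bar\mu+\mathbb E[\mathbf 1_G\Sigma].\tag{12}$$

**Step 5: The spares find the optimal action.** Let $\mathcal F$ contain the whole run except the spares, the outcomes of playing them, the ignored steps and the maps $\sigma_h$. These omitted data never affect the rest of the run. The event $G$ and the set of violated pairs are $\mathcal F$-measurable.

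Work on $G$. Fix a violated pair $(h,s)$, put $a^*=\pi^*_h(s)$, and consider the audit before its last lowering. It had $y=(1+\eta)W_h(s)$, so $Q_h(s,a^*)>(1+5\eta)y$ throughout that audit. Thus $a^*\in\mathcal A^+$, while by (10) no candidate is in $\mathcal A^+$. All actions at a frozen step are equivalent, so step $h$ is free.

Given $\mathcal F$, the $m$ spares of this audit and their tests are independent. The spares are uniform, and each test is inaccurate with probability at most $2e^{-\iota}$. Say that a spare *qualifies* if it scores at least $(1+4\eta)y$. By (9) and (10):

- each spare equals $a^*$ and qualifies with probability at least $1/(2A)$;
- each spare qualifies with probability at most $\iota/m+2e^{-\iota}\le(\iota+1)/m$.

So a given spare has at most $\iota+1$ qualifying competitors in expectation. By independence and Jensen's inequality,

$$\mathbb P\big(\sigma_h(s)=a^*\mid\mathcal F\big)\ge\frac m{2A(\iota+2)}\ge\frac x{4(\iota+2)}.$$

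If $\mathbb E[\mathbf 1_G\Sigma]\ge V/4$, then (7) gives $\mathbb EV''\ge\frac1{2H}\cdot\frac x{4(\iota+2)}\cdot\frac V4$, which is (8).

Otherwise (12) gives $\bar\mu\ge V/8$. Freezing with $\pi^k_h$ leaves $V'\ge\mu(\pi^k)$. Hence $\mathbb EV''\ge\frac12\big(\frac V8-\frac V{16}\big)=V/32$, which again implies (8). ∎

### A.3 Proof of Lemma 5

**The instance.** There are $S'$ live states and one sink. Each live pair $(h,s)$ has a *key*, an independent uniformly random action. The initial state is a uniform live state. Playing the key leads to a uniform live state, and any other action leads to the sink. The only reward is $1$, for playing the key at step $H$. Thus $\mu^*=1$, and it suffices to bound the probability that episode $N$ earns the reward.

Draw an independent uniform $\xi(h,s)\in\{1,\dots,A\}$ for each live pair. Declare its key to be the $\xi(h,s)$-th distinct action tried there. This leaves the law of the interaction unchanged. Also draw in advance the live state that each episode would occupy at each step.

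Consider the *ideal process*, in which each live pair stops the first $\xi(h,s)-1$ episodes that arrive and passes all later ones. By induction on $h$, every episode that passes step $h$ under any algorithm also passes it in the ideal process. We therefore analyze the ideal process.

Condition on the steps before $h$. Consider an episode that reaches step $h$ after $i$ other episodes. It finds on average $i/S'$ of them at its own state, so

$$\text{it passes with probability at most }(1+i/S')/A.\tag{13}$$

Let $Y_h$ be the number of the first $N-1$ episodes that reach step $h$. This number is nonincreasing in $h$. For any constants $y_1,\dots,y_H\ge0$, successive conditioning in (13) gives

$$\gamma(N,1)\le\mathbb P(\exists h:Y_h>y_hS')+A^{-H}\prod_{h=1}^H(1+y_h).\tag{14}$$

**(a)** Take $y_h=(N-1)/S'$ in (14).

**(b)** We use the Chernoff bound $\mathbb P(X\ge t)\le2^{-t}$, valid for binomial $X$ and $t\ge6\,\mathbb EX$. Suppose $Y_h\le dS'$ with $d\ge1$. Except with conditional probability $S2^{-\ell}\le A^{-H}/H$, both of the following hold at step $h$:

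- each state receives at most $\ell d$ of these episodes;
- at most $\ell\max\{1,S'\ell d/A\}$ states have $\xi(h,s)\le\ell d$.

In that case

$$Y_{h+1}/S'\le2\ell^3d\max\{d/A,1/S\}.\tag{15}$$

Let $d_h=\max\{1,Ax_h\}$, so that $\rho(x)=A^{-H}\prod_hd_h$. Let $K_1=1$ and $K_{h+1}=2\ell^3K_h^2$, so that $2K_h\le K$ for $h\le J+1$. By (1), we have $d_h\max\{d_h/A,1/S\}\le d_{h+1}$. Induction with (15) gives $Y_h/S'\le K_hd_h$ for $h\le J$, outside the exceptional events.

If $J<H$, then $d_J=1$. One more use of (15) gives $Y_h/S'\le K/\min\{S,A\}\le1/H$ for all $h>J$.

The exceptional events have total probability at most $A^{-H}$. So (14) yields $\gamma(N,1)\le A^{-H}+eK^J\rho(x)\le4K^J\rho(x)$.

**(c)** Call step $h$ *effective* if episode $N$ is stopped at or before it, or if it stops at least $S'A/32$ earlier episodes. Given the previous steps, each step is effective with probability at least $1/7$. This is immediate if episode $N$ has already been stopped. Otherwise there are two cases.

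- If $Y_h\le S'A/4$, then by (13) episode $N$ is stopped with probability at least $1/4$.
- If $Y_h>S'A/4$, each of the first $\lceil S'A/4\rceil$ arrivals is stopped with probability at least $1/4$. The stopped fraction is therefore at least $1/8$ with probability at least $1/7$.

If episode $N$ earns the reward, then at most $32(N-1)/(S'A)\le H/14$ steps are effective. The number of effective steps stochastically dominates a $\mathrm{Bin}(H,1/7)$ variable. By the Chernoff bound, this event has probability at most $e^{-H/56}$. ∎

### A.4 Proof of Lemma 6

**Upper bound.** Fact 1 gives $\mathfrak R^1_T=\tilde O(\sqrt{SAH/T})$. Together with (3), it also gives $1-\gamma(N,v)\le\sqrt{\Lambda_0SAH/(Nv)}$ for $N\le T$. If such a pair $(N,v)$ is not early, then $\gamma(N,v)\ge1/2$. Convexity and $Nv\le T$ then yield

$$\frac{Nv}T\,\phi_p(\gamma(N,v))\le2\phi_p(1/2)\sqrt{\Lambda_0SAH/T}.$$

Now apply Theorem 2.

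**Lower bound.** It suffices to treat $p=1$. We recall the standard argument in our normalization. Use $S_0=\min\{S-1,T\}$ equally likely initial states and a sink. At steps $h<H$, action $1$ keeps the state and gives no reward. Each of the other $k=(A-1)H+1\ge AH/2$ step-action choices gives a Bernoulli reward and leads to the sink. An episode is then one pull in one of $S_0$ separate $k$-armed bandits.

Let $n=\lfloor T/S_0\rfloor$. The lower bound of Auer et al. (2002) provides a prior on $k$-armed Bernoulli bandits under which every algorithm has expected cumulative regret $\Omega(\min\{n,\sqrt{kn}\})$ over $n$ rounds. Draw the $S_0$ bandits independently from this prior.

Each initial state occurs at least $n$ times with probability at least $1/2$, independently of the bandits. Conditioning on the sequence of initial states and summing over the bandits gives

$$\mathfrak R^1_T=\Omega\Big(\frac{S_0}T\min\{n,\sqrt{kn}\}\Big)=\Omega\big(\min\{1,\sqrt{SAH/T}\}\big).\qquad∎$$
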